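\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xnul}{x_{\rm null}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{How Accurate Can the Null Vector Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null vector method estimates a signal in $\IC^n$ from the index set $I$ of the weakest among $N$ magnitudes. For a uniformly random unit signal, $|I|\ge n$ and $N\ln N\le n^2$, we prove that the squared error is at least of order $n^2/(N|I|)$, for every measurement matrix and every estimator based on $I$. In this range, with $n/|I|$ fixed, the Gaussian error bound of Chen, Fannjiang and Liu is therefore optimal among all matrices. Conversely, for noiseless data and $Cn\le |I|\le\min(N/2,\,nN^{1/3})$, we construct matrices whose null vector attains the lower bound up to a power of $\ln(|I|/n)$, and up to a constant when $|I|=N/2$.
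\end{abstract}

\section{Introduction}

Let $A=[a_i]$ be a complex $n\times N$ matrix and let $x_0\in\IC^n$ be a unit vector. Phase retrieval asks for $x_0$, up to a global phase, given $A$ and the vector of magnitudes $b=|A^*x_0|$.

Sort the indices by increasing $b(i)$, breaking ties by the index, and let the \emph{weak set} $I$ consist of the first $|I|$ of them. The size $|I|$ is fixed in advance. Chen, Fannjiang and Liu \cite{CFL} approximate $x_0$ by the null vector
\[
\xnul:=\arg\min\left\{\|A_I^*x\|^2:\ x\in\IC^n,\ \|x\|=1\right\},
\]
where $A_I$ is made of the columns indexed by $I$. This vector and its variants serve to initialize iterative algorithms \cite{CFL2,WGE}. Put
\[
\sigma:=\frac{|I|}{N},\qquad \nu:=\frac{n}{|I|}.
\]
For complex Gaussian $A$, the theorem of \cite{CFL} gives a squared error $O(\sigma)$ with high probability when $\nu<1$ is fixed, $\sigma\ll1$ and $|I|^2/N\gg1$.

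There is reason to hope for more from a better matrix. The null vector is determined by $A$ and $I$, and there are $\binom N{|I|}$ candidates for $I$. That many points suffice to approximate every signal with a squared error of about $\sigma^{1/\nu}$. Moreover, for real signals and real Gaussian matrices the weak intensities are of order $\sigma^2$ instead of $\sigma$.

Our purpose is to find the best accuracy over all complex matrices. In the range specified below, and up to a power of $\ln\nu^{-1}$, it is $\sigma\nu^2$. No design improves the power of $\sigma$, while a good design gains two powers of $\nu$ with no change to the algorithm.

\section{Optimal approximation theorems}

As in \cite{CFL}, the error of a unit vector $x$ is measured in the Frobenius norm:
\begin{equation}\label{metric}
\|x_0x_0^*-xx^*\|^2=2-2|x_0^*x|^2=2\dist(x_0,\IC x)^2.
\end{equation}
The data are noiseless and $x_0$ is uniformly distributed on the unit sphere. An \emph{estimator based on $I$} is any map $I\mapsto\hat x(I)$ into the unit sphere. It may depend on $A$ in any way. The null vector, with any fixed rule for choosing among minimizers, is an example.

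Fix $\delta\in(0,1)$. The positive constants $c,C,\nu_0$ depend on $\delta$ only, and $c,C$ may change from line to line.

\begin{thm}\label{lower}
Suppose that $4\le n\le|I|\le N$ and $N\ln N\le n^2$. For every $A\in\IC^{n\times N}$ and every estimator $\hat x$ based on $I$,
\begin{equation}\label{eq:lower}
\|x_0x_0^*-\hat x\hat x^*\|^2\ \ge\ c\,\sigma\nu^2=\frac{c\,n^2}{N|I|}
\end{equation}
with probability at least $1-\delta$.
\end{thm}

\begin{thm}\label{upper}
Suppose that $n\ge2$, $\sigma\le1/2$ and $\nu\le\nu_0$. For each of the following bounds there is a matrix $A\in\IC^{n\times N}$ for which the bound holds with probability at least $1-\delta$:
\begin{align}
\|x_0x_0^*-\xnul\xnul^*\|^2&\le C\left(\nu^2+\frac1n\right),\label{up1}\\
\|x_0x_0^*-\xnul\xnul^*\|^2&\le C\left(\sigma\nu^2\ln^9\frac1\nu+\frac{\sigma^2}{n}\ln^2\frac1\nu\right).\label{up2}
\end{align}
\end{thm}

\begin{rmk}
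Assume $N\ln N\le n^2$ and consider three regimes.
\begin{enumerate}
\item[(a)] Let $\nu<1$ be fixed and $\sigma\ll1$. This is the regime $n\ll N\ll n^2$ of \cite{CFL}, shortened by a logarithm. By \eqref{eq:lower}, no other matrix and no other use of $I$ improves the Gaussian bound $O(\sigma)$ by more than a constant.
\item[(b)] Let $|I|=N/2$ and $Cn\le N\le n^{3/2}$. By \eqref{eq:lower} and \eqref{up1}, the best error is of the exact order $(n/N)^2$, and a null vector attains it.
\item[(c)] Let $n/\nu_0\le|I|\le\min(N/2,\,nN^{1/3})$. Then $\sigma/n\le\nu^2$, so the best error of the null vector lies between $c\sigma\nu^2$ and $C\sigma\nu^2\ln^9\nu^{-1}$.
\end{enumerate}
\end{rmk}

\begin{rmk}
Both theorems carry over to a fixed signal and a random matrix. By Fubini's theorem, for every random matrix and estimator there is a fixed signal for which \eqref{eq:lower} holds with probability at least $1-\delta$. After multiplication on the left by a Haar unitary matrix, the matrices of Theorem \ref{upper} satisfy their bounds for each fixed signal with that probability.
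\end{rmk}

The closest earlier results are those of Chen and Yuan \cite{CY}, who compare real magnitudes with a fixed threshold. They prove a worst-case lower bound of order $(n/N)^2$ on the squared error for every matrix, the analogue of a bound in one-bit compressed sensing \cite{JLBB}. For Gaussian matrices they reach this rate up to logarithms by an iterative algorithm, whereas the guarantee for their eigenvector estimator is $O(n/N)$. Eigenvector estimators from one-bit phaseless data appear earlier in \cite{MR}. The bound \eqref{eq:lower} exceeds $(n/N)^2$ by the factor $1/\sigma$. It also allows the threshold to be an order statistic, which a designed matrix can tie closely to the signal.

For complex Gaussian matrices, the accuracy of spectral estimators is known in the limit $n\to\infty$, $N/n\to m$ \cite{LL,MM}. The formula in \cite{LAL} for the optimal preprocessing of exact magnitudes gives a squared error of order $1/(m\ln m)$ for large $m$. In the same limit \eqref{up1} gives $O(m^{-2})$, from one singular vector and one bit per measurement.

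We do not know whether the logarithms in \eqref{up2} are needed, nor the optimal order outside the stated ranges. The matrices of Theorem \ref{upper} contain a strong reference wave, and we make no claim about their stability under noise.

\section{Proof of Theorem \ref{lower}}

Write $k=|I|$ and $x_0=g/\|g\|$, where $g$ is a standard complex Gaussian vector. Its entries have the law $\gamma$ with density $\varphi(z)=\pi^{-1}e^{-|z|^2}$. The norm $\|g\|$ is independent of $x_0$, and $g$ has the same weak set as $x_0$. Let $J$ be the index of rank $k$. Take an independent copy $\tilde g$ of $g$ and set
\[
\eta:=\frac{n}{\sqrt{Nk}}\le1,\qquad Y:=g+\eta\tilde g .
\]
Thus $\eta^2=\sigma\nu^2$. We write $P_V$ for the orthogonal projection onto a complex subspace $V$, $H$ for Shannon entropy and $\KL$ for relative entropy.

We need two propositions. The first says that a disc of small measure has a short boundary. This is where the complex field matters: a short interval in $\IR$ still has two endpoints.

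\begin{prop}\label{disc}
For every disc $D\subset\IC$,
\[
\int e^{-\dist(z,\partial D)/\eta}\,d\gamma(z)\le10\eta\sqrt{\gamma(D)}+50\eta^2 .
\]
\end{prop}

\begin{proof}
Let $w$ be the center of $D$, and let $\Psi(r)$ be the measure of the disc $D_r$ with center $w$ and radius $r$. The divergence theorem for the field $\varphi(z)(z-w)/|z-w|$ gives
\[
\Psi'(r)=\int_{\partial D_r}\varphi\le\int_{D_r}\left(\frac1{|z-w|}+2|z|\right)d\gamma(z).
\]
Split the first term at $|z-w|=s$. Since $\varphi\le1/\pi$, its integral is at most $2s+\Psi/s$, which equals $3\sqrt\Psi$ for $s=\sqrt\Psi$. The second term contributes at most $2\sqrt\Psi$ by the Cauchy--Schwarz inequality. Hence $\sqrt\Psi$ is Lipschitz with constant $5/2$. With $p=\gamma(D)$ it follows that
\[
\gamma\{z:\dist(z,\partial D)\le s\}\le\left(\sqrt p+\tfrac52s\right)^2-\left(\sqrt p-\tfrac52s\right)_+^2\le10s\sqrt p+25s^2 .
\]
Put $s=\eta u$ and integrate against $e^{-u}du$ over $u>0$.
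\end{proof}

The second says that $I$ adds little to the knowledge of $J$, $Y$ and about a quarter of the coordinates of $g$.

\begin{prop}\label{entropy}
Under the assumptions of Theorem \ref{lower}, there are deterministic subspaces $V_1,\dots,V_N$ of dimension at most $1+n/4$ such that $T:=(J,P_{V_J}g,Y)$ satisfies
\[
H(I\mid T)\le C_0n
\]
with an absolute constant $C_0$.
\end{prop}

We postpone its proof to Section \ref{sec:entropy} and deduce the theorem by a local form of Fano's argument. For a related use of that argument, with indices of maximal intensity under Haar designs, see \cite{CLLW}.

For $\theta>0$ and a $k$-element set $S$, define the event
\[
E_S:=\left\{\dist(g,\IC\hat x(S))^2\le\theta\eta^2n\right\}.
\]
Fix $j$ and $S$, and condition on $P_{V_j}g$ and $Y$, but not on $J$. The component of $g$ in $V_j^\perp$ is then Gaussian, with covariance $\eta^2/(1+\eta^2)\ge\eta^2/2$ times the identity. Let $X$ be the projection of $g$ onto $V_j^\perp\cap\hat x(S)^\perp$. This space has dimension at least $3n/4-2\ge n/4$, and $\|X\|\le\dist(g,\IC\hat x(S))$. Whatever the conditional mean of $X$,
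\begin{equation}\label{smallball}
\IP(E_S\mid P_{V_j}g,Y)\le e^n\,\IE\left[e^{-\|X\|^2/(\theta\eta^2)}\,\Big|\,P_{V_j}g,Y\right]\le e^n(2\theta)^{n/4}.
\end{equation}

Let $p(\cdot\mid T)$ be an everywhere defined version of the conditional law of $I$. Given $(g,T)$, draw $\tilde I$ from $p(\cdot\mid T)$. We sum over the values of $J$, drop the indicator of $J=j$, and use \eqref{smallball} and $N\le n^2\le e^n$ to get
\[
\IP(E_{\tilde I})\le\sum_{j}\IE\sum_Sp(S\mid j,P_{V_j}g,Y)\,\one_{E_S}\le e^{2n}(2\theta)^{n/4}.
\]
Since $I$ is a function of $g$, the relative entropy of the law of $(g,T,I)$ with respect to that of $(g,T,\tilde I)$ equals $H(I\mid T)$. By data processing and Proposition \ref{entropy},
\[
\IP(E_I)\,\ln\frac1{\IP(E_{\tilde I})}\le C_0n+\ln2 .
\]
Hence $\IP(E_I)\le\delta/2$ for a sufficiently small $\theta=\theta(\delta)$. Also $\|g\|^2\le2n/\delta$ with probability at least $1-\delta/2$. In view of \eqref{metric}, the bound \eqref{eq:lower} follows with $c=\theta\delta$. \qed

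\subsection{Proof of Proposition \ref{entropy}}\label{sec:entropy}

Once $J$ and $a_J^*g$ are known, the threshold is known. Conditioning on $J$ destroys the Gaussian law, but it costs at most $\ln N$ in average relative entropy. We reveal directions one at a time until each remaining measurement is again nearly Gaussian. This is a variant of the pinning, or correlation rounding, argument of \cite{Mon,RT}.

For $\pi_j:=\IP(J=j)>0$, let $\IP_j,\IE_j,H_j$ refer to the law conditioned on $J=j$, and put
\begin{equation}\label{kappa}
\kappa_j:=\frac4n\ln\frac1{\pi_j},\qquad\text{so that}\qquad\sum_j\pi_j\kappa_j\le\frac{4\ln N}{n}.
\end{equation}
For $\pi_j=0$ take $V_j=\{0\}$.

\begin{prop}\label{pin}
Let $\pi_j>0$. There is a subspace $V=V_j$ containing $a_j$, of dimension at most $1+n/4$, with the following property. For $a_i\notin V$ put
\[
W=P_Vg,\qquad s_i=\|P_{V^\perp}a_i\|,\qquad u_i=s_i^{-1}P_{V^\perp}a_i,\qquad Z_i=u_i^*g .
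\]
Then every measurable function $\phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{transfer}
\left|\Big(\IE_j\,\phi(W,Z_i)\Big)^{1/2}-\Big(\IE_j\int\phi(W,z)\,d\gamma(z)\Big)^{1/2}\right|\le\sqrt{\kappa_j}.
\end{equation}
\end{prop}

\begin{proof}
Let $h(V)$ be the relative entropy of the law of $P_Vg$ under $\IP_j$ with respect to its law under $\IP$. By data processing,
\[
0\le h(V)\le h(\IC^n)=\ln(1/\pi_j).
\]
Start from $V=\IC a_j$. As long as some column satisfies $h(V+\IC a_i)>h(V)+\kappa_j$, add it to $V$. This stops after at most $n/4$ steps.

For the final $V$ and $a_i\notin V$, let $\mu$ be the law of $(W,Z_i)$ under $\IP_j$, and let $\mu'$ be the product of its first marginal with $\gamma$. Under $\IP$, the variable $Z_i$ has law $\gamma$ and is independent of $W$. The chain rule therefore gives
\[
\KL(\mu\,\|\,\mu')=h(V+\IC a_i)-h(V)\le\kappa_j .
\]
By the triangle inequality in $L^2$, the left side of \eqref{transfer} is at most the Hellinger distance $\big(\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\big)^{1/2}$. This distance is at most $\KL(\mu\,\|\,\mu')^{1/2}$.
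\end{proof}

Fix $j$ with $\pi_j>0$, and write $\chi_i=\one_{\{i\in I\}}$ and $q_i=\IP_j(i\in I)$. Then $\sum_iq_i=k$.

\begin{prop}\label{bit}
For every $i$,
\[
H_j(\chi_i\mid W,Y)\le C_1\left(20\eta\sqrt{q_i}+110\eta^2+12\kappa_j\right),\qquad C_1:=\int e^{|z|}d\gamma(z).
\]
\end{prop}

\begin{proof}
If $a_i\in V_j$, or if $a_j=0$, then $\chi_i$ is $\IP_j$-almost surely determined by $W$ and the entropy vanishes. In the remaining case $a_i^*g=a_i^*W+s_iZ_i$ and $a_j^*g=a_j^*W$. So, $\IP_j$-almost surely, $\chi_i=1$ exactly when $Z_i$ lies in the disc
\[
D=D(W):=\{z:\ |a_i^*W+s_iz|<|a_j^*W|\}.
\]

We predict $\chi_i$ from $W$ and $y:=u_i^*Y=Z_i+\eta\tilde Z$. Under $\IP_j$, the variable $\tilde Z=u_i^*\tilde g$ has law $\gamma$ and is independent of $g$. Put $r(z)=\dist(z,\partial D)/\eta$, and assign probability $\frac12e^{-r(y)}$ to the side of $\partial D$ that does not contain $y$. If $Z_i$ and $y$ lie on the same side, the logarithmic loss is
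\[
-\ln\left(1-\tfrac12e^{-r(y)}\right)\le e^{-r(y)}\le e^{|\tilde Z|-r(Z_i)}.
\]
If they lie on opposite sides, then $r(y)+r(Z_i)\le|\tilde Z|$, and the loss is
\[
\ln2+r(y)\le1+|\tilde Z|-r(Z_i)\le e^{|\tilde Z|-r(Z_i)}.
\]
Conditional entropy is at most the expected logarithmic loss of any predictor. Hence
\[
H_j(\chi_i\mid W,Y)\le C_1\,\IE_j\,e^{-r(Z_i)}.
\]

Now apply \eqref{transfer} twice. With $\phi$ the indicator of $D$, it gives
\[
\IE_j\sqrt{\gamma(D)}\le\big(\IE_j\gamma(D)\big)^{1/2}\le\sqrt{q_i}+\sqrt{\kappa_j}.
\]
With $\phi=e^{-r}$, together with Proposition \ref{disc}, it gives
\[
\IE_j\,e^{-r(Z_i)}\le20\eta\,\IE_j\sqrt{\gamma(D)}+100\eta^2+2\kappa_j .
\]
Combine the two estimates and use $2\eta\sqrt{\kappa_j}\le\eta^2+\kappa_j$.
\end{proof}

To finish the proof of Proposition \ref{entropy}, sum over $i$, using subadditivity of entropy and $\sum_i\sqrt{q_i}\le\sqrt{Nk}$. Then average over $j$ with \eqref{kappa}:
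\[
H(I\mid T)\le C_1\left(20\eta\sqrt{Nk}+110N\eta^2+\frac{48N\ln N}{n}\right).
\]
Here $\eta\sqrt{Nk}=n$, $N\eta^2=n^2/k\le n$ and $N\ln N\le n^2$. So we may take $C_0=178C_1$. \qed

\section{Proof of Theorem \ref{upper}}

Both matrices use the last coordinate as a reference wave, as in holography \cite{Gab}. Put $d=n-1$ and write $x=(x',x(n))$ with $x'\in\IC^d$. As before, $k=|I|$ and $x_0=g/\|g\|$.

Let $F$ be an $m\times d$ matrix. Let $\cD$ be a finite family of open discs in $\IC$, where $D$ has center $w_D$ and radius $r_D$. Assume that
\begin{equation}\label{budget}
m|\cD|\le N/2,\qquad\text{and no point lies in more than $k/m$ of the discs.}
\end{equation}
The matrix $A(F,\cD)$ has $m|\cD|$ columns $a_{p,D}$ defined by
\[
a_{p,D}^*x=\frac{(Fx')(p)-w_D\,x(n)}{r_D},\qquad1\le p\le m,\quad D\in\cD .
\]
Its remaining columns, at least $N/2\ge k$ in number, all equal the coordinate vector $e_n$. For $\zeta\in\IC$ define
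\[
G(\zeta)=\sum_{D\ni\zeta}\frac1{r_D^2},\qquad B(\zeta)=\sum_{D\ni\zeta}\frac{w_D}{r_D^2}.
\]

\begin{prop}\label{arrow}
Let $z=g'/g(n)$, $\zeta_p=(Fz)(p)$ and $\Gamma=F^*\,\mathrm{diag}[G(\zeta_p)]\,F$. Almost surely, the least eigenvalue $\lambda$ of $A_IA_I^*$ and any corresponding eigenvector $v$ satisfy
\begin{equation}\label{eig}
(\Gamma-\lambda)v'=v(n)\,F^*[B(\zeta_p)]_{p=1}^m,\qquad0\le\lambda\le\frac{k|g(n)|^2}{\|g\|^2}.
\end{equation}
\end{prop}

\begin{proof}
Almost surely $g(n)\ne0$ and no $\zeta_p$ lies on the boundary of a disc, provided that $F$ has no zero row, which we assume throughout. We have $|a_{p,D}^*g|<|g(n)|$ exactly when $\zeta_p\in D$. By \eqref{budget} there are at most $k$ such columns. The weak set consists of all of them and some number $k'$ of copies of $e_n$. Therefore
\[
\|A_I^*x\|^2=\sum_p\sum_{D\ni\zeta_p}\frac{|(Fx')(p)-w_Dx(n)|^2}{r_D^2}+k'|x(n)|^2 .
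\]
So the first $d$ rows of $A_IA_I^*$ form the block matrix $\big[\,\Gamma,\ -F^*[B(\zeta_p)]\,\big]$, which gives the equation in \eqref{eig}. The bound on $\lambda$ follows from $\|A_I^*g\|^2\le k|g(n)|^2$.
\end{proof}

It remains to choose discs for which $G$ is nearly constant and $B(\zeta)$ is nearly proportional to $\zeta$.

\subsection{Proof of \eqref{up1}}

We use pairs of large tangent discs to make $B$ a companded scalar quantizer \cite{Ben}. Let $\ell=\lfloor1/(8\nu)\rfloor$, which is at least $2$ if $\nu_0\le1/16$. Set
\[
t_l=\left(\frac{\ell}{\ell-l}\right)^2-1\quad(0\le l<\ell),\qquad t_\ell=\infty,\qquad\Delta_l=t_l-t_{l-1}\quad(1\le l<\ell),
\]
and define, for real $s$,
\[
Q(s)=\frac12\sum_{l=1}^{\ell-1}\Delta_l\big(\sgn(s-t_l)+\sgn(s+t_l)\big).
\]
Let $t_l<|s|<t_{l+1}$, so that $Q(s)=t_l\sgn s$. If $l\le\ell-2$, then
\[
\Delta_{l+1}\le\frac{6\ell^2}{(\ell-l)^3}=\frac{6(1+t_l)^{3/2}}{\ell}.
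\]
If $l=\ell-1$, then $1+|s|\ge\ell^2$. In both cases
\begin{equation}\label{quant}
|s-Q(s)|\le6(1+|s|)^{3/2}/\ell .
\end{equation}
Extend $Q$ to complex numbers and vectors by applying it to each real and imaginary part.

Take $F=\Id$ and a large integer $\rho$, and put $r_l=\rho/\Delta_l$. For each $1\le l<\ell$, $\tau\in\{t_l,-t_l\}$ and $\omega\in\{1,\mathrm i\}$, include in $\cD$ the two disjoint discs with radius $r_l$ and centers $\omega(\tau\pm r_l)$. There are $8(\ell-1)\le k/n$ discs in all, so \eqref{budget} holds.

A point $\zeta$ lies in one of the discs of such a pair exactly when
\[
|\bar\omega\zeta-\tau|^2<2r_l\,|\Re(\bar\omega\zeta)-\tau|,
\]
and the sign of $\Re(\bar\omega\zeta)-\tau$ tells which one. For almost every $g$ and all sufficiently large $\rho$, each $\zeta_p=z(p)$ thus lies in exactly one disc of every pair. The contributions of $\tau=\pm t_l$ to the centers cancel in $B$, and we obtain
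\[
G(\zeta_p)=G_\rho:=\frac4{\rho^2}\sum_l\Delta_l^2,\qquad B(\zeta_p)=\frac2\rho\,Q(z(p)).
\]

Suppose that $Q(z)\ne0$. The vector $(Q(z),0)$ has Rayleigh quotient $G_\rho$. It is not an eigenvector of $A_IA_I^*$, since its image has last entry $-2\|Q(z)\|^2/\rho$. Hence $0\le\lambda<G_\rho$, and \eqref{eig} shows that $\xnul$ is proportional to
\[
\big(Q(z),\ \rho(G_\rho-\lambda)/2\big).
\]
This vector tends to $(Q(z),0)$ as $\rho\to\infty$. Consequently
\[
\limsup_{\rho\to\infty}\ \dist(g,\IC\xnul)^2\le|g(n)|^2\left(1+\|z-Q(z)\|^2\right).
\]
The same inequality holds if $Q(z)=0$, because its right side is then $\|g\|^2$.

By \eqref{quant}, and since $1/|g(n)|$ is integrable,
\[
\IE\,|g(n)|^2\,|z(p)-Q(z(p))|^2\le\frac{72}{\ell^2}\,\IE\,\frac{(|g(n)|+|g(p)|)^3}{|g(n)|}\le C\nu^2 .
\]
Fatou's lemma, with the dominating function $\|g\|^2$, now yields a deterministic $\rho$ for which
\[
n\,\IE\dist(x_0,\IC\xnul)^2=\IE\dist(g,\IC\xnul)^2\le2+Cn\nu^2 .
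\]
Markov's inequality gives \eqref{up1}. \qed

\subsection{Proof of \eqref{up2}}

To gain the factor $\sigma$ we need small discs. We center them on a lattice and choose the radii so that the total weight about each center approximates a smooth function.

Put $L=1/\nu$. With an absolute constant $C_2$ to be chosen in the next proof, let
\[
q=\lceil C_2\ln^2L\rceil,\qquad K=\left\lfloor\frac{L}{18q^2}\right\rfloor .
\]
By decreasing $\nu_0$ we can make $K$ larger than any prescribed constant, and then $K\ge L/(36q^2)$.

\begin{prop}\label{lattice}
Let $0<\rho\le R$ and $G_0=\pi Kq^2/\rho^2$. There is a family of at most $25Kq^2R^2/\rho^2$ discs, no point lying in more than $9Kq^2$ of them, such that for every $\zeta\in\IC$
\begin{equation}\label{GB}
|G(\zeta)-G_0|+\frac{|B(\zeta)-G(\zeta)\zeta|}{\rho}\le CG_0\left(\frac1K+\one_{\{|\zeta|>R\}}\right).
\end{equation}
\end{prop}

\begin{proof}
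Let $\beta$ be the probability density proportional to $\exp[-1/((u-\frac12)(1-u))]$ on $(\frac12,1)$ and zero elsewhere. Put $f(s)=\int_{\max(s,1/2)}^\infty\beta(u)\,du/u$, so that $\int_0^\infty f=1$. Define $s_l\in[\frac12,1]$ by $\int_{1/2}^{s_l}\beta=l/K$ for $0\le l\le K$.

The function $u\mapsto u^{-1}\one_{\{u>s\}}$ has total variation at most $3$ on $[\frac12,1]$. Comparing its value at $s_l$ with its $\beta$-average over $[s_{l-1},s_l]$, we find
\begin{equation}\label{koksma}
\Big|\sum_{l=1}^K s_l^{-1}\one_{\{s_l>s\}}-Kf(s)\Big|\le3\cdot\one_{\{s<1\}},\qquad s\ge0 .
\end{equation}

Let $\Lambda=(\rho/q)(\IZ+\mathrm i\IZ)$. Take the discs with centers $w\in\Lambda$, $|w|\le R+\rho$, and radii $\rho\sqrt{s_l}$, $1\le l\le K$. There are at most $(5qR/\rho)^2$ centers, and at most $9q^2$ lattice points lie within distance $\rho$ of any point. This gives the two counts.

The functions $f(|\zeta|^2)$ and $\zeta f(|\zeta|^2)$ have compact support and integrals $\pi$ and $0$. They belong to the Gevrey class of order $2$. Indeed, this class contains $\beta$ and is stable under products, primitives and composition with real analytic maps. Their Fourier transforms at frequency $\xi$ are therefore $O(e^{-c\sqrt{|\xi|}})$; see \cite[Sections 1.4 and 1.6]{Rod}. Poisson summation gives, uniformly in $\zeta$,
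\begin{align*}
\sum_{w\in\Lambda}f\left(\frac{|w-\zeta|^2}{\rho^2}\right)&=q^2\left(\pi+O(e^{-c\sqrt q})\right),\\
\sum_{w\in\Lambda}\frac{w-\zeta}{\rho}\,f\left(\frac{|w-\zeta|^2}{\rho^2}\right)&=q^2\,O(e^{-c\sqrt q}),
\end{align*}
with absolute constants. Choose $C_2$ so that $e^{-c\sqrt q}\le1/L\le1/K$.

If $|\zeta|\le R$, every lattice point within distance $\rho$ of $\zeta$ is a center. The two sums, combined with \eqref{koksma} at $s=|w-\zeta|^2/\rho^2$, bound the left side of \eqref{GB} by $Cq^2/\rho^2\le CG_0/K$. For arbitrary $\zeta$ we have $0\le G(\zeta)\le18Kq^2/\rho^2\le6G_0$ and $|B(\zeta)-G(\zeta)\zeta|\le\rho\,G(\zeta)$. This covers $|\zeta|>R$.
\end{proof}

A few coordinates will fall outside the range $R$. With $F=\Id$ they could make $\Gamma$ singular, so we measure in two bases. Kashin's theorem \cite{Kas} (see \cite[Lecture 4]{Ball}) provides an absolute $c_1\in(0,1]$ and, for every $d$, a real orthogonal matrix $U$ such that
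\[
\|x\|_1+\|Ux\|_1\ge c_1\sqrt d\,\|x\|,\qquad x\in\IR^d .
\]
Let $F$ be the $2d\times d$ matrix obtained by stacking $\Id$ and $U$. Its rows are unit vectors and $F^*F=2\,\Id$. Put $c_2=c_1^2/8$. A set $S$ of at most $c_2d$ rows contributes at most $\sqrt{2|S|}\,\|x\|\le c_1\sqrt d\,\|x\|/2$ to $\|Fx\|_1$. The Cauchy--Schwarz inequality on the other rows gives
\begin{equation}\label{kashin}
\sum_{p\notin S}|(Fx)(p)|^2\ge c_2\|x\|^2\qquad\text{whenever }|S|\le c_2d .
\end{equation}
Since $F$ is real, \eqref{kashin} holds for complex $x$ as well.

We can now prove \eqref{up2}. Let $c_*>0$ be a small constant depending on $\delta$. If $\sigma\ln L\ge c_*$, then \eqref{up2} follows from \eqref{up1}. Otherwise set
\[
\epsilon=\delta/3,\qquad R^2=\frac{3\ln L}{\epsilon},\qquad\rho^2=6\sigma R^2\le\frac{18c_*}{\epsilon}.
\]
For small $c_*$ we have $\rho\le1\le R$. Let $\cD$ be the family of Proposition \ref{lattice}. Condition \eqref{budget} holds because
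\[
2d\cdot9Kq^2\le nL=k,\qquad2d\,|\cD|\le\frac{3kR^2}{\rho^2}=\frac N2 .
\]

Each $y_p:=(Fg')(p)$ has law $\gamma$. Let $S=\{p:|y_p|^2>3\ln L\}$. For large $L$,
\[
\IE\,(1+|y_p|^2)\one_{\{p\in S\}}=(2+3\ln L)L^{-3}\le K^{-2}.
\]
Each of the following three inequalities fails with probability at most $\epsilon$, the last two by Markov's inequality:
\begin{equation}\label{good}
|g(n)|^2\ge\epsilon,\qquad\frac{|g(n)|^2}{\|g\|^2}\le\frac1{\epsilon n},\qquad\sum_p\left(\frac1{K^2}+\one_{\{p\in S\}}\right)(1+|y_p|^2)\le\frac{6n}{\epsilon K^2}.
\end{equation}
Assume that all three hold. Then $|\zeta_p|^2\le|y_p|^2/\epsilon$, so $|\zeta_p|\le R$ for $p\notin S$. For large $K$ we have $|S|\le c_2d$, and $G(\zeta_p)\ge G_0/2$ for $p\notin S$. By \eqref{kashin},
\[
\Gamma\succeq\tfrac12c_2G_0\,\Id .
\]
On the other hand, \eqref{eig} and \eqref{good} give $\lambda\le L/\epsilon\le C\rho^2G_0$. We fix $c_*$ so small that $\lambda\le c_2G_0/4$. Then $\|(\Gamma-\lambda)^{-1}\|_{\rm op}\le C/G_0$. By \eqref{eig} the null vector has a nonzero last entry, and we rescale it to $v=(v',1)$.

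Let $\alpha=2G_0/(2G_0-\lambda)$. Then $0\le\alpha-1\le C\rho^2$ and $\alpha\lambda=2G_0(\alpha-1)$. Using $F^*F=2\,\Id$, we can rewrite \eqref{eig} as
\[
(\Gamma-\lambda)(v'-\alpha z)=F^*\Big[B(\zeta_p)-G(\zeta_p)\zeta_p-(\alpha-1)\big(G(\zeta_p)-G_0\big)\zeta_p\Big]_{p=1}^{2d}.
\]
By \eqref{GB}, the $p$-th entry in the bracket has modulus at most
\[
CG_0\,\rho\left(K^{-1}+\one_{\{p\in S\}}\right)(1+|y_p|).
\]
Hence \eqref{good} gives $\|v'-\alpha z\|^2\le Cn\rho^2/K^2$. Finally, $x_0$ is proportional to $(z,1)$, and $\|(z,1)\|^2\ge\epsilon n$. Since $\alpha\ge1$,
\[
\dist(x_0,\IC\xnul)^2\le\frac{\|v'-\alpha z\|^2+(\alpha-1)^2}{\epsilon n}\le C\left(\frac{\rho^2}{K^2}+\frac{\rho^4}{n}\right).
\]
Substituting $\rho^2\le C\sigma\ln L$ and $K\ge cL/\ln^4L$ yields \eqref{up2}. \qed

\end{document}
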